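# OPTIMAL BOUNDARY CONTROL OF MASS-CONTROLLED REACTION-DIFFUSION SYSTEMS WITHOUT AN UPPER BOUND ON THE CONTROL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Neumann boundary control of quasi-positive reaction-diffusion systems on a smooth domain of any dimension. The cost has bounded targets and a positive control weight, and the control need not be bounded above. The reactions satisfy a weighted mass inequality. It covers competitive and triangular systems of arbitrary growth, and all mass-controlled systems of growth order below an explicit number $q_*>2$. We prove an $L^1$ Lipschitz estimate and a Taylor estimate between a bounded solution and an arbitrary nonnegative weak solution, without using an entropy. It follows that a bounded pair which is locally optimal in an $L^\infty$ ball of controls is optimal among all weak solutions in an $L^1$ ball of states. At a bounded stationary pair, quadratic growth in this sense is equivalent to positivity of the second variation on the critical cone. These optimality statements can fail without the mass inequality.

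*Mathematics Subject Classification.* 35K57, 49K20.

*Key words and phrases.* Optimal control, reaction-diffusion system, second-order conditions, two-norm discrepancy, weak-strong stability.

## 1. Introduction.

Consider $m$ substances that diffuse and react in a vessel $\Omega$ while the first is fed through the wall. The reaction $A+B\to C$ is a basic example. The concentrations $y=(y_1,\dots,y_m)$ satisfy

$$
\begin{aligned}
\partial_t y_i-d_i\Delta y_i&=f_i(x,t,y) &&\text{in } Q=\Omega\times(0,T),\\
d_i\partial_n y_i&=g_i(x,t,y)+\delta_{i1}c &&\text{on } \Sigma=\partial\Omega\times(0,T),\\
y(0)&=y_0 &&\text{in }\Omega .
\end{aligned}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded smooth domain, $d_i>0$, and $0\le y_0\in C(\bar\Omega)^m$. The feed $c$ is chosen to minimize

$$
\begin{aligned}
J(c,y)&=J_0(y)+\frac\alpha2\|c\|_{L^2(\Sigma)}^2,\\
J_0(y)&=\sum_{i=1}^m\Big(\frac{\alpha_i}2\|y_i-y_{Q,i}\|_{L^2(Q)}^2+\frac{\beta_i}2\|y_i(T)-y_{\Omega,i}\|_{L^2(\Omega)}^2\Big)
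\end{aligned}\tag{2}
$$

subject to

$$
c\in C_{ab}=\{c\in L^2(\Sigma):c_a\le c\le c_b\}.\tag{3}
$$

We assume that $\alpha>0$, that $\alpha_i,\beta_i\ge0$, and that $y_Q,y_\Omega,c_a$ are bounded. The measurable function $c_b\ge c_a$ may equal $+\infty$.

Yang, Sun and Zhang [17] treat three competing species with at most quadratic reactions and bounded $c_b$. Their Theorem 3.3 assumes coercivity of the second variation on an enlarged critical cone. It yields quadratic growth in an $L^\infty(\Sigma)$ ball of controls.

For bounded controls, the enlarged cone and the $L^\infty$ ball can be avoided by the theory of Casas and Tröltzsch [5]. Neighborhoods defined by the maximum norm of the state are treated in [2, 6]. Casas and Wachsmuth [7] obtain bounded optimal controls without control constraints for scalar equations. The closest work on systems that we know is by Casas, Chrysafinos and Mateos [4]. They give sufficient conditions for constrained and unconstrained boundary control of two species coupled through $y_1y_2^2$, for $n=2,3$. They also allow state constraints and sign-changing data, which we do not.

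When $c_b=+\infty$, a perturbation of the control that is small in $L^2$ can make the state unbounded. For reactions of high order, or in high dimension, no control-to-state map on an $L^2$ ball is then available. Global classical solutions are known for mass-controlled, slightly superquadratic systems with zero flux [9], but in general one must work with weak solutions [14, 15]. Fischer [10] proved weak-strong uniqueness for entropy-dissipating reactions of any growth, and Hopf and Tang [11] treat interface conditions. These results rest on an entropy inequality, which we do not assume.

Instead, put $d_-=\min d_i$, $d_+=\max d_i$ and

$$
q_*=\frac{2(d_-+d_+)}{(\sqrt{d_+}-\sqrt{d_-})^2}\in(2,\infty].
$$

Our structural assumption is that, for some $a\in(0,\infty)^m$, $\delta,L>0$ and $1\le q<q_*$,

$$
a\cdot f+\delta(1+|y|)^{1-q}|f|\le L(1+|y|),\qquad
a\cdot g+\delta(1+|y|)^{1-q}|g|\le L(1+|y|)\tag{4}
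$$

for all $y\ge0$. With $q=1$ this includes the systems of [17], with their growth restriction removed. It also includes all nonlinearities of growth order less than $q_*$ that satisfy the mass control condition $a\cdot f,\ a\cdot g\le L(1+|y|)$. The number $q_*$ depends on neither $n$ nor $m$.

For quasi-positive $C^2$ nonlinearities satisfying (4), we prove the following.

- A bounded solution is unique and $L^1$-Lipschitz stable among all nonnegative weak solutions, and its linearization has a quadratic error (Theorem 2.1).
- A bounded pair that is optimal in an $L^\infty$ ball of controls is optimal among all weak solutions in an $L^1$ ball of states. No second-order condition is needed (Theorem 3.1).
- At a bounded stationary pair, quadratic growth in this larger class is equivalent to positivity of the second variation on the ordinary critical cone (Theorem 3.2).

The boundedness of the reference pair is a hypothesis in general. For the systems of [17] with $n\le3$, and for $A+B\to C$ in every dimension, we prove that optimal pairs exist and that all $L^2$-local minimizers are bounded. Our assumptions on the cost are stronger than those of [17], which allows $\alpha=0$ and $L^2$ targets. We do not know whether $q_*$ is optimal.

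Several ideas are borrowed. Relative functionals and cutoffs acting on all species at once come from [10]. Adding a small multiple of the total mass to each species is a device of Pierre [14]. Non-separable Lyapunov densities adapted to the diffusion matrix appear, for example, in [12]. The splitting of a control into a small part and a part with small support follows [2], and Theorem 3.1 is in the spirit of Brezis and Nirenberg [3]. The main new ingredient is the function of Lemma 2.1, which replaces the relative entropy.

Section 2 treats the state system, Section 3 the optimality conditions, and Section 4 the applications and a counterexample.

## 2. Uniqueness and stability for the state system.

The following assumptions are in force unless stated otherwise.

$(H)_1$: The functions $f,g$ are measurable in $(x,t)$ and $C^2$ in $y\in\mathbb R^m$. On bounded sets of $y$, their $y$-derivatives of orders $0,1,2$ are bounded and uniformly continuous in $y$, uniformly in $(x,t)$.

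$(H)_2$: Condition (4) holds.

$(H)_3$: If $y\ge0$ and $y_i=0$, then $f_i\ge0$ and $g_i+\delta_{i1}c_a\ge0$.

We suppress the arguments $(x,t)$. We write $D=\operatorname{diag}(d_i)$, $X=C([0,T];L^1(\Omega)^m)$, and $\|\cdot\|_\nu$ for the norm of $L^\nu(\Sigma)$. The parts of $Q,\Sigma$ before time $t$ are $Q_t,\Sigma_t$. As usual, $W(0,T)=L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$.

Given $L^1$ data $F,G,v_0$, a weak solution of

$$
\partial_tv-d\Delta v=F,\qquad d\partial_nv=G,\qquad v(0)=v_0\tag{5}
$$

is a function $v\in C([0,T];L^1(\Omega))\cap L^1(0,T;W^{1,1}(\Omega))$ such that

$$
\int_\Omega(v(t)-v_0)\phi+d\int_{Q_t}\nabla v\cdot\nabla\phi=\int_{Q_t}F\phi+\int_{\Sigma_t}G\phi
$$

for all $t$ and all $\phi\in C^1(\bar\Omega)$.

**Definition 2.1.** Let $c\in L^1(\Sigma)$. A function $y\ge0$ is a *weak solution* of (1) if $f(y)\in L^1(Q)^m$, $g(y)\in L^1(\Sigma)^m$, and each component solves its equation in the sense above. If also $c\in C_{ab}$, the pair $(c,y)$ is *admissible*. Its cost may be $+\infty$.

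Fix $r>n+1$, and put $s=2(n+1)/(n+2)<2$, with conjugate exponent $s'=2(n+1)/n$. We use three standard facts [8, 13, 16].

**(L1)** The Neumann heat kernel $K_t(x,x')$ is smooth, symmetric and nonnegative, and has integral one. On bounded time intervals,
$$K_t+\sqrt t\,|\nabla_xK_t|\le Ct^{-n/2}\exp\big(-|x-x'|^2/(Ct)\big).$$

**(L2)** For $v_0=0$, the solution map of (5) is compact from $L^\infty(Q)\times L^r(\Sigma)$ to $C(\bar Q)$.

**(L3)** With $|||v|||=\|v\|_{L^\infty(0,T;L^2)}+\|v\|_{L^2(0,T;H^1)}$,
$$\|v\|_{L^{2(n+2)/n}(Q)}+\|v\|_{s'}\le C|||v|||,\qquad \|v\|_2^2\le C\|v\|_{L^2(Q)}|||v|||.$$

For bounded $\bar y$ and $h\in L^2(\Sigma)$, let $z_h\in W(0,T)^m$ solve the linearized system

$$
\partial_tz-D\Delta z=f_y(\bar y)z,\qquad D\partial_nz=g_y(\bar y)z+(h,0,\dots,0),\qquad z(0)=0.\tag{6}
$$

Testing with $z_h$ and using (L3) gives $|||z_h|||\le C\|h\|_s$.

**Theorem 2.1.** *Let $\bar y$ be a weak solution for $\bar c\in L^1(\Sigma)$, with $|\bar y|\le M$. There is a constant $C$, depending only on $M,\Omega,T,D,f,g$, with the following properties.*

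*(a) If $h\in L^1(\Sigma)$, every weak solution $y$ for $\bar c+h$ satisfies*
$$\|y-\bar y\|_X\le C\|h\|_1.$$
*In particular, $\bar y$ is the only weak solution for $\bar c$.*

*(b) If also $h\in L^2(\Sigma)$, then*
$$\|y-\bar y-z_h\|_X\le C\|h\|_s^2.$$

*(c) Let $y_k$ be weak solutions for $\bar c+h_k$, with $(h_k)$ bounded in $L^2(\Sigma)$. If $y_k\to\bar y$ in $L^1(Q)^m$, then $y_k\to\bar y$ in $X$ and $h_k\rightharpoonup0$ in $L^2(\Sigma)$.*

No smallness of $h$ is required. The proof uses two lemmas. Write $\mathbf 1=(1,\dots,1)$ and $\Lambda(e)=\min\{|e|^2,|e|\}$.

**Lemma 2.1.** *Let $M>0$ and $0<\theta<\theta_*:=q_*-2$. There is a function $H$, smooth near $E_M=[-M,\infty)^m$, such that $H(0)=0$, $H'(0)=0$, and, for $e\in E_M$ and $\xi\in\mathbb R^m$,*

$$
C^{-1}\Lambda(e)\le H(e)\le C\Lambda(e),\qquad |H''(e)|\le C,\tag{7}
$$
$$
|H'(e)-\mathbf 1|\le C(1+|e|)^{-1-\theta},\tag{8}
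$$
$$
H''(e)[\xi,D\xi]\ge C^{-1}(1+|e|)^{-2-\theta}|\xi|^2.\tag{9}
$$

*Proof.* Choose $\gamma\in(0,1)$ so small that
$$\omega:=1-\gamma-(\theta+\gamma)/\theta_*>0.$$
For $\eta\in(0,1)$, to be fixed below, put

$$
\zeta_i=e_i+M+1,\quad Z=\sum_j\zeta_j,\quad w_i=\zeta_i+\eta Z,\quad \rho=\sum_iw_i^\gamma,\quad N(e)=\rho^{-\theta/\gamma}.
$$

Then $\eta Z\le w_i\le2Z$. At a fixed point $e$ we use the inner product $\langle A,B\rangle=\sum_iw_i^{\gamma-2}A_iB_i$ and its norm $\|\cdot\|$. The vector $\hat w=w/\sqrt\rho$ has norm one. Differentiating twice gives

$$
N''(e)[\xi,\xi']=\theta\rho^{-\theta/\gamma-1}\,\mathcal A\Big(\xi+\eta\sum_j\xi_j\mathbf 1,\ \xi'+\eta\sum_j\xi'_j\mathbf 1\Big),\tag{10}
$$

where
$$\mathcal A(A,B)=(1-\gamma)\langle A,B\rangle+(\theta+\gamma)\langle\hat w,A\rangle\langle\hat w,B\rangle.$$
In particular $N''$ is positive definite.

The map $A\mapsto2\langle\hat w,A\rangle\hat w-A$ is an isometry. Hence
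$$2\langle\hat w,A\rangle\langle\hat w,B\rangle\ge\langle A,B\rangle-\|A\|\,\|B\|.$$
From $(d_+-d_i)(d_i-d_-)\ge0$ we get $\|D\xi\|^2+d_-d_+\|\xi\|^2\le(d_-+d_+)\langle\xi,D\xi\rangle$. This gives the Kantorovich inequality
$$\|\xi\|\,\|D\xi\|\le\frac{d_-+d_+}{2\sqrt{d_-d_+}}\langle\xi,D\xi\rangle=\Big(1+\frac2{\theta_*}\Big)\langle\xi,D\xi\rangle.$$
Together these two inequalities yield

$$
\mathcal A(\xi,D\xi)\ge\omega\langle\xi,D\xi\rangle\ge\omega d_-\|\xi\|^2.\tag{11}
$$

Next,
$$\Big\|\eta\sum_j\xi_j\mathbf 1\Big\|^2\le m^2\eta^2(\eta Z)^{\gamma-2}|\xi|^2\le4m^2\eta^\gamma\|\xi\|^2,$$
and the same holds with $D\xi$ in place of $\xi$. The form $\mathcal A$ has norm at most $1+\theta$. We can therefore fix $\eta$, independently of $e$, so that the value of $\mathcal A$ in (10) with $\xi'=D\xi$ is at least $\frac12\omega d_-\|\xi\|^2$.

With $\eta$ fixed, each $w_i$ is comparable to $1+|e|$ on $E_M$. Thus $N$ satisfies (9), $N''$ is bounded, and $|N'(e)|\le C(1+|e|)^{-1-\theta}$. By symmetry, $N'(0)=-b_0\mathbf 1$ with $b_0>0$. Set
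$$H(e)=\sum_ie_i+\frac{N(e)-N(0)}{b_0}.$$
Then $H(0)=0$, $H'(0)=0$, and (8), (9) hold. Near $0$, the bounds in (7) follow from $H''(0)>0$. Away from $0$, they follow from convexity and the boundedness of $H'$. $\square$

The second lemma is a chain rule for $L^1$ data. Let $R_\varepsilon$ be the integral operator with kernel $K_\varepsilon$.

**Lemma 2.2.** *Let $U$ take values in a closed convex set $E$ of a Euclidean space. Suppose that each $U_i$ solves (5) with coefficient $d_i$ and $L^1$ data $F_i,G_i$, and let $D$ be the corresponding diagonal matrix. Let $H,P$ be smooth near $E$, with first and second derivatives bounded on $E$. Put $V=DH'-P'$ and $U^\varepsilon=R_\varepsilon U$.*

*Then $U^\varepsilon$ takes values in $E$ and converges to $U$ in $L^1(0,T;W^{1,1})$. For $\psi\in C^2(\bar Q)$ and $t\in[0,T]$,*

$$
\begin{aligned}
&\Big[\int_\Omega\psi H(U)\Big]_0^t+\lim_{\varepsilon\to0}A_\varepsilon(t)+\int_{\Sigma_t}\partial_n\psi\,P(U)\\
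&\qquad=\int_{Q_t}\big(\psi_tH(U)+\Delta\psi\,P(U)+\psi H'(U)\cdot F\big)+\int_{\Sigma_t}\psi H'(U)\cdot G,
\end{aligned}\tag{12}
$$

*where*
$$A_\varepsilon(t)=\int_{Q_t}\Big(\psi\sum_{k=1}^nH''(U^\varepsilon)[\partial_kU^\varepsilon,D\partial_kU^\varepsilon]+\sum_iV_i(U^\varepsilon)\nabla U_i^\varepsilon\cdot\nabla\psi\Big).$$

*Proof.* The operator $R_\varepsilon$ is an average, so it preserves $E$. For $v\in W^{1,1}(\Omega)$,
$$\nabla R_\varepsilon v(x)=\int_\Omega\nabla_xK_\varepsilon(x,x')\big(v(x')-v(x)\big)\,dx'.$$
Extend $v$ to $\mathbb R^n$, and use (L1) with the translation estimate $\|v(\cdot+\xi)-v\|_{L^1}\le|\xi|\,\|\nabla v\|_{L^1}$. This shows that $R_\varepsilon$ is bounded on $W^{1,1}(\Omega)$, uniformly for $\varepsilon\le1$. It converges strongly to the identity on the dense subspace $H^1(\Omega)$, and hence on $W^{1,1}(\Omega)$.

Testing the equation with $K_\varepsilon(x,\cdot)$ gives $\partial_nU_i^\varepsilon=0$ and
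$$\partial_tU_i^\varepsilon-d_i\Delta U_i^\varepsilon=R_\varepsilon F_i+\int_{\partial\Omega}K_\varepsilon(\cdot,x')G_i(x')\,dS(x').$$
The function $U^\varepsilon$ is smooth in $x$ and absolutely continuous in $t$. Multiply by $\psi\,\partial_iH(U^\varepsilon)$, sum over $i$, and integrate by parts, using
$$\sum_id_i\partial_iH(U^\varepsilon)\nabla U_i^\varepsilon=\nabla P(U^\varepsilon)+\sum_iV_i(U^\varepsilon)\nabla U_i^\varepsilon.$$
This gives (12) for $U^\varepsilon$, with $F$ and $G$ paired with $R_\varepsilon(\psi H'(U^\varepsilon))$.

These multipliers are uniformly bounded. For almost every $t$ they converge to $\psi H'(U)$ in $W^{1,1}(\Omega)$, and so also in $L^1(\partial\Omega)$. The source terms therefore converge by dominated convergence. The terms containing $H$ or $P$ converge because these functions are Lipschitz. $\square$

*Proof of Theorem 2.1.* Replacing $y_i$ by $a_iy_i$ and $c$ by $a_1c$, we may assume $a=\mathbf 1$. Put

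$$
e=y-\bar y,\quad F=f(y)-f(\bar y),\quad G=g(y)-g(\bar y),\quad \mu=\min\{|e|,1\},\quad I=\int_\Sigma|h|\mu .
$$

Then $e$ takes values in $E_M$ and $e(0)=0$. Its interior and boundary data are $F$ and $G+(h,0,\dots,0)$.

Let $0\le\chi\le1$ denote a smooth cutoff that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $B>0$, choose a smooth function $\psi_B(x)$ with $1\le\psi_B\le2$ and $\partial_n\psi_B=B$. A suitable function of the distance to $\partial\Omega$ will do. Constants that depend on $B$ are written $C_B$.

(i) *Energy estimate.* Choose $\max\{q-2,0\}<\theta<\theta_*$, and take $H$ from Lemma 2.1. We claim that

$$
H'(e)\cdot F\le C\Lambda(e),\qquad H'(e)\cdot G\le C\Lambda(e),\qquad |H'(e)|\le C\mu .\tag{13}
$$

The last bound follows from $H'(0)=0$, (7) and (8). Since $1+\theta>q-1$, (8) gives a number $K_1\ge1$ such that $|H'(e)-\mathbf 1|\le\delta(1+|y|)^{1-q}$ for $|e|\ge K_1$. For such $e$, (4) yields $H'(e)\cdot f(y)\le L(1+|y|)$, and so $H'(e)\cdot F\le C|e|$. For $|e|\le K_1$, both $H'(e)$ and $F$ are $O(|e|)$. The same argument applies to $G$, which proves (13).

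Choose $K\ge1$ so large that $\sum_id_ie_i\ge d_-|e|/2$ whenever $e\in E_M$ and $|e|\ge K$. Set
$$P(e)=\chi(e/K)|e|^2+\big(1-\chi(e/K)\big)\sum_id_ie_i.$$
Then $P$ is comparable to $\Lambda$. The field $V=DH'-P'$ vanishes at $0$ and equals $D(H'-\mathbf 1)$ for $|e|\ge2K$. Hence
$$|V(e)|^2\le C(1+|e|)^{-2-\theta}\Lambda(e).$$
Apply Lemma 2.2 with $U=e$ and $\psi=\psi_B$. By (9) and Young's inequality,
$$A_\varepsilon(t)\ge C^{-1}\int_{Q_t}(1+|e^\varepsilon|)^{-2-\theta}|\nabla e^\varepsilon|^2-C_B\int_{Q_t}\Lambda(e^\varepsilon).$$
With (13), this gives

$$
\begin{aligned}
&\int_\Omega\Lambda(e(t))+\limsup_{\varepsilon\to0}\int_{Q_t\cap\{|e^\varepsilon|\le2\}}|\nabla e^\varepsilon|^2+B\int_{\Sigma_t}\Lambda(e)\\
&\qquad\le C_B\int_{Q_t}\Lambda(e)+C\int_{\Sigma_t}\Lambda(e)+CI .
\end{aligned}
$$

The boundary integral is finite, and a large $B$ absorbs it. Gronwall's inequality now yields

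$$
\sup_t\int_\Omega\Lambda(e(t))+\int_\Sigma\Lambda(e)+\limsup_{\varepsilon\to0}\int_{\{|e^\varepsilon|\le2\}}|\nabla e^\varepsilon|^2\le CI .\tag{14}
$$

Applying weak lower semicontinuity to $\min\{|e^\varepsilon|,1\}$, we obtain

$$
|||\mu|||^2\le CI.\tag{15}
$$

(ii) *The $L^1$ estimates.* Let $\tilde h\in L^2(\Sigma)$ be arbitrary, and put
$$z=z_{\tilde h},\qquad \mathcal E=\|h-\tilde h\|_1+\|\tilde h\|_s^2.$$
We prove that

$$
\|e-z\|_X\le C\mathcal E.\tag{16}
$$

The choice $\tilde h=0$ then gives (a), and $\tilde h=h$ gives (b).

By (L3) and (15), $I\le\|h-\tilde h\|_1+C\|\tilde h\|_sI^{1/2}$. Therefore

$$
I+|||z|||^2+\int_\Sigma|\tilde h|(\mu+|z|)\le C\mathcal E.\tag{17}
$$

Write $|v|_\kappa=\sqrt{v^2+\kappa^2}-\kappa$. Apply Lemma 2.2 to $U=(e,z)$, with diffusion matrix $\operatorname{diag}(D,D)$, weight $\psi_B$, and the functions
$$\tilde H(U)=\chi(U)\sum_i|e_i-z_i|_\kappa,\qquad \tilde P(U)=\chi(U)\sum_id_i|e_i-z_i|_\kappa .$$

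The components $e_i$ and $z_i$ have the same diffusion coefficient. Consequently, the terms without derivatives of $\chi$ are nonnegative in the Hessian part of $A_\varepsilon$, and they cancel in $V$. All remaining coefficients are bounded uniformly in $\kappa$ and are supported in $\{1\le|U|\le2\}$. On $\{|U|\ge1\}$ we have

$$
1\le\mu+|z|,\qquad 1+|e-z|\le C\big(\Lambda(e)+|z|^2\big).\tag{18}
$$

Thus (14) and (17) give $\lim_\varepsilon A_\varepsilon(t)\ge-C_B\mathcal E$.

On the support of $\chi$, Taylor's formula gives $|F-f_y(\bar y)z|\le C|e-z|+C\Lambda(e)$, and likewise for $G$. Put $Y=\chi(U)\sum_i|e_i-z_i|$. By (18), the interior source term in (12) is at most
$$C\big(Y+\Lambda(e)+|z|^2\big).$$
The boundary source term is at most the same expression plus $C|h-\tilde h|+C|\tilde h|(\mu+|z|)$. Letting $\kappa\to0$, we find
$$\int_\Omega Y(t)+Bd_-\int_{\Sigma_t}Y\le C_B\int_{Q_t}Y+C\int_{\Sigma_t}Y+C_B\mathcal E.$$
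A large $B$ and Gronwall's inequality give $\sup_t\int_\Omega Y(t)\le C\mathcal E$. The remaining part $(1-\chi(U))|e-z|$ is estimated by (18), (14) and (17). This proves (16).

(iii) *Recovery of the control.* Use (12) with $U=e$, $t=T$, an arbitrary $\psi\in C^2(\bar Q)$, and the functions $\hat H(e)=\chi(e)e_1$ and $\hat P=d_1\hat H$.

Now $\hat H''$ and $V$ are supported in $\{1\le|e|\le2\}$, so $|\lim_\varepsilon A_\varepsilon(T)|\le C_\psi I$ by (14). Each of $\hat H$, $\hat P$, $\hat H'\cdot F$, $\hat H'\cdot G$ and $\partial_1\hat H-1$ is bounded in absolute value by $C\mu$. By (15),

$$
\Big|\int_\Sigma\psi h\Big|\le C_\psi\big(I+I^{1/2}\big).\tag{19}
$$

In the situation of (c), the numbers $I_k$ are bounded, and hence so is $|||\mu_k|||$. Also $\mu_k\to0$ in $L^2(Q)$. By (L3), $\|\mu_k\|_2\to0$, and therefore $I_k\to0$. Now (14) gives $y_k\to\bar y$ in $X$, and (19) gives $h_k\rightharpoonup0$. $\square$

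## 3. Necessary and sufficient conditions for optimality.

Fix an admissible pair $(\bar c,\bar y)$ with $\bar c$ and $\bar y$ bounded, and put $\bar J=J(\bar c,\bar y)$. Its adjoint state $\varphi$ solves

$$
\begin{aligned}
-\partial_t\varphi-D\Delta\varphi&=f_y(\bar y)^{\mathsf T}\varphi+\big(\alpha_i(\bar y_i-y_{Q,i})\big)_i,\\
D\partial_n\varphi&=g_y(\bar y)^{\mathsf T}\varphi,\\
\varphi_i(T)&=\beta_i\big(\bar y_i(T)-y_{\Omega,i}\big).
\end{aligned}\tag{20}
$$

Integration by parts gives

$$
J_0'(\bar y)z_h=\int_\Sigma\varphi_1h.\tag{21}
$$

Put $p=\varphi_1+\alpha\bar c$ on $\Sigma$. The second variation of the Lagrange function is
$$\mathcal L''[h]^2=\alpha\|h\|_2^2+\mathcal B(h),$$
where, with $z=z_h$,

$$
\begin{aligned}
\mathcal B(h)={}&\sum_i\big(\alpha_i\|z_i\|^2_{L^2(Q)}+\beta_i\|z_i(T)\|^2_{L^2(\Omega)}\big)\\
&+\int_Q\varphi\cdot f_{yy}(\bar y)[z,z]+\int_\Sigma\varphi\cdot g_{yy}(\bar y)[z,z].
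\end{aligned}
$$

We first record the classical local theory; compare [16].

**Lemma 3.1.** *For $c\in C_{ab}$ sufficiently close to $\bar c$ in $L^r(\Sigma)$, system (1) has exactly one weak solution $S(c)$, and it is bounded. As $c\to\bar c$ in $L^r(\Sigma)$, this solution and its adjoint state converge in $L^\infty$ to $\bar y$ and $\varphi$. With $j(c)=J(c,S(c))$,*

$$
j(\bar c+h)=\bar J+\int_\Sigma ph+\tfrac12\mathcal L''[h]^2+o(\|h\|_2^2)\quad\text{as }\|h\|_\infty\to0.\tag{22}
$$

*The form $\mathcal B$ is weakly sequentially continuous on $L^2(\Sigma)$.*

*Proof.* Write (1) as an integral equation in $C(\bar Q)^m$, using (L1) and (L2). The linearized integral operator is of Volterra type, with a kernel bounded in the maximum norm by $C(t-t')^{-1/2}$. It is therefore a contraction in an exponentially weighted maximum norm.

The implicit function theorem gives a solution $S(c)\in(C(\bar Q)\cap W(0,T))^m$ that depends continuously on $c$. The same Volterra estimate gives the boundedness and continuous dependence of the adjoint state.

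Let $y=S(c)$, and let $y^-$ be its vector of negative parts. Where $y_i<0$, $(H)_3$ implies $f_i(y)\ge-C|y^-|$ and $g_i(y)+\delta_{i1}c\ge-C|y^-|$. Testing with $y^-$ shows that $y\ge0$. Uniqueness follows from Theorem 2.1(a).

For $e=S(\bar c+h)-\bar y$, the adjoint equation gives the exact identity

$$
\begin{aligned}
j(\bar c+h)-\bar J={}&\int_\Sigma ph+\frac\alpha2\|h\|_2^2+\frac12J_0''[e,e]\\
&+\int_Q\varphi\cdot\big(f(\bar y+e)-f(\bar y)-f_y(\bar y)e\big)\\
&+\int_\Sigma\varphi\cdot\big(g(\bar y+e)-g(\bar y)-g_y(\bar y)e\big).
\end{aligned}
$$

Energy estimates give $|||e|||\le C\|h\|_2$ and $|||e-z_h|||\le C\|e\|_{L^\infty(Q)}\|h\|_2$. Now (22) follows from $(H)_1$.

Finally, let $h_k\rightharpoonup0$. Then $z_{h_k}\to0$ in $L^2(Q)$ and $L^2(\Sigma)$ by compactness, and the energy identity gives $z_{h_k}(T)\to0$ in $L^2(\Omega)$. This proves the last assertion. $\square$

We call $(\bar c,\bar y)$ *stationary* if

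$$
p\ge0\ \text{ where }\bar c<c_b,\qquad p\le0\ \text{ where }\bar c>c_a.\tag{23}
$$

By (22), this is necessary for local optimality in $L^\infty(\Sigma)$. It implies $p(c-\bar c)\ge0$ almost everywhere for each $c\in C_{ab}$.

The next lemma shows that the large part of a control perturbation does not pay, whichever weak solution it produces.

**Lemma 3.2.** *Let $(\bar c,\bar y)$ be stationary, and let $0\le\sigma<\alpha/2$. Suppose that the admissible pairs $(\bar c+h_k,y_k)$ satisfy*
$$y_k\to\bar y\ \text{ in }L^1(Q)^m,\qquad J(\bar c+h_k,y_k)\le\bar J+\sigma\|h_k\|_2^2.$$
*Then $\|h_k\|_2\to0$. Moreover, fix $\tau>0$, and put $h_k'=h_k1_{\{|h_k|\le\tau\}}$ and $h_k''=h_k-h_k'$. Then*

$$
J(\bar c+h_k,y_k)\ge j(\bar c+h_k')+\Big(\frac\alpha2-o(1)\Big)\|h_k''\|_2^2.\tag{24}
$$

*Proof.* Since $J_0\ge0$ and $\sigma<\alpha/2$, the sequence $(h_k)$ is bounded in $L^2(\Sigma)$. By convexity of $J_0$,
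$$\Big(\frac\alpha2-\sigma\Big)\|h_k\|_2^2\le-J_0'(\bar y)(y_k-\bar y)-\alpha\int_\Sigma\bar c\,h_k.$$
The targets are bounded, so $J_0'(\bar y)$ is a bounded functional on $X$. The right side tends to zero by Theorem 2.1(c).

It follows that $h_k'\to0$ in $L^r(\Sigma)$. The control $\hat c_k=\bar c+h_k'$ lies in $C_{ab}$, since at each point it equals $\bar c$ or $\bar c+h_k$. By Lemma 3.1, its state $\hat y_k$ and adjoint state $\hat\varphi_k$ converge in $L^\infty$ to $\bar y$ and $\varphi$.

Apply Theorem 2.1(b) with reference pair $(\hat c_k,\hat y_k)$ and increment $h_k''$. The constant is independent of $k$. Using convexity, (21) at this reference pair, and $\hat c_k=\bar c$ where $h_k''\ne0$, we obtain

$$
J(\bar c+h_k,y_k)-j(\hat c_k)\ge\int_\Sigma ph_k''+\int_\Sigma(\hat\varphi_{k,1}-\varphi_1)h_k''+\frac\alpha2\|h_k''\|_2^2-C\|h_k''\|_s^2 .
$$

The first integral is nonnegative by (23). The second is $o(\|h_k''\|_2^2)$, because $|h_k''|\le|h_k''|^2/\tau$. Finally, since $s<2$,
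$$\|h_k''\|_s\le\big|\{|h_k|>\tau\}\big|^{1/s-1/2}\|h_k''\|_2=o(\|h_k''\|_2).\qquad\square$$

**Theorem 3.1.** *Assume $(H)_1$–$(H)_3$, let $(\bar c,\bar y)$ be a bounded admissible pair, and let $0\le\sigma<\alpha/2$. Consider the inequality*

$$
J(c,y)\ge J(\bar c,\bar y)+\sigma\|c-\bar c\|^2_{L^2(\Sigma)}.\tag{25}
$$

*The following statements are equivalent.*

*(a) For some $\varepsilon>0$, (25) holds for all admissible pairs with $\|c-\bar c\|_{L^\infty(\Sigma)}\le\varepsilon$.*

*(b) For some $\varepsilon>0$, (25) holds for all admissible pairs with $\|c-\bar c\|_{L^1(\Sigma)}\le\varepsilon$.*

*(c) For some $\varepsilon>0$, (25) holds for all admissible pairs with $\|y-\bar y\|_{L^1(Q)}\le\varepsilon$.*

*Proof.* Theorem 2.1(a) shows that (c) implies (b), and (b) clearly implies (a).

Assume (a) with radius $\tau$. The pair is then stationary. If (c) fails, there are admissible pairs $(\bar c+h_k,y_k)$ that violate (25) and satisfy $y_k\to\bar y$ in $L^1(Q)^m$. For large $k$, Lemma 3.2 and (a) give
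$$J(\bar c+h_k,y_k)\ge\bar J+\sigma\|h_k'\|_2^2+\sigma\|h_k''\|_2^2=\bar J+\sigma\|h_k\|_2^2.$$
This is a contradiction. $\square$

Define the critical cone
$$\mathcal C=\{h\in L^2(\Sigma):\ ph=0,\ \ h\ge0\text{ where }\bar c=c_a,\ \ h\le0\text{ where }\bar c=c_b\}.$$

**Theorem 3.2.** (Second-order conditions.) *Assume $(H)_1$–$(H)_3$, and let $(\bar c,\bar y)$ be a bounded stationary admissible pair. The following statements are equivalent.*

*(a) $\mathcal L''[h]^2>0$ for all $h\in\mathcal C\setminus\{0\}$.*

*(b) There are $\sigma,\varepsilon>0$ such that (25) holds for every admissible pair with $\|y-\bar y\|_{L^1(Q)}\le\varepsilon$.*

*If (a) holds, then*
$$\lambda:=\min\Big\{\alpha,\ \inf_{h\in\mathcal C,\ \|h\|_2=1}\mathcal L''[h]^2\Big\}>0,$$
*and every $\sigma\in(0,\lambda/2)$ is allowed in (b). Conversely, if (25) holds locally in $L^\infty(\Sigma)$ with some $\sigma\ge0$, then $\mathcal L''[h]^2\ge2\sigma\|h\|_2^2$ on $\mathcal C$.*

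*Proof.* By Theorem 3.1 it suffices to work in an $L^\infty$ ball, where the argument is the usual one [5].

Assume (a). By homogeneity, $\lambda$ is the infimum of
$$\alpha+\mathcal B(v)=\mathcal L''[v]^2+\alpha(1-\|v\|_2^2)$$
over $v\in\mathcal C$ with $\|v\|_2\le1$. This infimum is attained because $\mathcal B$ is weakly continuous. Hence $\lambda>0$.

Let $0<\sigma<\lambda/2$, and suppose that $\bar c+h_k\in C_{ab}$ violates (25), with $\|h_k\|_\infty\to0$. Put $t_k=\|h_k\|_2$, and pass to a subsequence with $v_k=h_k/t_k\rightharpoonup v$. By (22),
$$t_k^{-1}\int_\Sigma pv_k+\tfrac12\big(\alpha+\mathcal B(v_k)\big)\le\sigma+o(1).$$
Since $pv_k\ge0$, we get $pv=0$. The sign conditions pass to the weak limit, so $v\in\mathcal C$. Then $\lambda\le\alpha+\mathcal B(v)\le2\sigma$, a contradiction. As $\sigma<\alpha/2$, Theorem 3.1 gives (b).

For the converse, let $h\in\mathcal C$. Let $h^l$ be obtained by setting $h$ equal to zero wherever $|h|>l$, or $0<\bar c-c_a<1/l$, or $0<c_b-\bar c<1/l$. Then $ph^l=0$, and $\bar c+th^l\in C_{ab}$ for small $t>0$. By (22) and (25), $\mathcal L''[h^l]^2\ge2\sigma\|h^l\|_2^2$. Let $l\to\infty$. $\square$

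Since Theorem 2.1 requires no smallness, it also gives a test for global optimality. A test of this kind for scalar elliptic equations is due to Ahmad Ali, Deckelnick and Hinze [1].

**Corollary 3.1.** *Let $(\bar c,\bar y)$ be bounded and stationary, with $|\bar y|\le M$, and put*
$$\varrho=\sum_i\big(T\alpha_i\|\bar y_i-y_{Q,i}\|_{L^\infty(Q)}+\beta_i\|\bar y_i(T)-y_{\Omega,i}\|_{L^\infty(\Omega)}\big).$$
*There is a constant $C_0$, depending only on $M,\Omega,T,D,f,g$, such that every admissible pair satisfies*
$$J(c,y)\ge\bar J+(\alpha/2-C_0\varrho)\|c-\bar c\|_2^2.$$
*If $2C_0\varrho<\alpha$, then $(\bar c,\bar y)$ is the unique global minimizer.*

*Proof.* The norm of $J_0'(\bar y)$ on $X$ is at most $\varrho$. With $h=c-\bar c$, convexity, Theorem 2.1(b) and (21) give
$$J(c,y)-\bar J\ge\int_\Sigma ph+\frac\alpha2\|h\|_2^2-C\varrho\|h\|_s^2.$$
Now use (23) and $\|h\|_s\le C\|h\|_2$. Uniqueness of the state follows from Theorem 2.1(a). $\square$

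## 4. Applications.

**Example 1.** Consider the boundary conditions of [17],
$$g_1=-b(x,t,y_1),\qquad g_i=-\epsilon_iy_i\quad(i\ge2),$$
where $\epsilon_i\ge0$ and $b$ is nondecreasing in $y_1$. Assume $(H)_1$, $(H)_3$ and one of the following.

(A) $n\le3$, and $f_i\le0$ and $|f_y|\le C(1+|y|)$ for $y\ge0$. These inequalities follow from hypothesis $(H)_1$ of [17].

(B) $n$ is arbitrary, $m=3$, and $f=(-k_1,-k_2,k_3)\,y_1y_2$ with $k_i>0$. This is the reaction $A+B\to C$.

In both cases (4) holds with $q=1$. Here the boundedness assumption of Section 3 is automatic for minimizers. Truncation of the control is used for the same purpose in [7].

**Theorem 4.1.** *In Example 1, with $c_b=+\infty$ allowed, problem (1)–(3) has an optimal pair. Every admissible pair that is locally optimal with respect to the $L^2(\Sigma)$ distance of the controls is bounded and stationary.*

*Proof.* Since $-b(y_1)\le-b(0)$, positivity of the heat kernel shows that every weak solution satisfies $y_1\le C+v_c$. Here $v_c$ solves (5) with $d=d_1$, $G=c$ and all other data zero. The other consumed species are bounded by the maxima of their initial values. In case (B), the source of $y_3$ is at most $Cy_1$.

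These bounds and local existence show that each bounded $c\in C_{ab}$ has a global bounded solution, with

$$
\|y\|_{L^\infty(Q)}\le C(1+\|c\|_r).\tag{26}
$$

Let $(c,y)$ be admissible with $\|c\|_2\le R$. For $\ell\ge\|c_a\|_\infty$, let $y'$ be the bounded solution for $c'=\min\{c,\ell\}$. Put $e=y-y'$ and $h=c-c'\ge0$. We claim that

$$
\|e\|_X\le C_R\|h\|_1,\tag{27}
$$

with $C_R$ independent of $\ell$.

We use Kato's inequality: if $v$ solves (5) with $v_0=0$, then $|v|$ is at most the solution with data $F\operatorname{sgn}v$ and $G\operatorname{sgn}v$. This follows from (12) with $H=|\cdot|_\kappa$, $P=dH$, and $\psi\ge0$ solving the backward Neumann heat equation. The terms coming from $g$ have a favorable sign by monotonicity.

In case (A), put $\nu=2(n+2)/n$. By (L3), $|f(y)-f(y')|\le w|e|$ with $\|w\|_{L^\nu(Q)}\le C_R$. Since $n\le3$, the conjugate exponent satisfies $\nu'<(n+2)/n$. Kato's inequality, (L1) and Minkowski's inequality give
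$$\|\exp(-Bt)e\|_{L^{\nu'}(Q)}\le\omega_B\big(\|\exp(-Bt)we\|_{L^1(Q)}+\|h\|_1\big),$$
where $\omega_B\to0$ as $B\to\infty$. For large $B$, Hölder's inequality lets us absorb the first term on the right. Thus $\|we\|_{L^1(Q)}\le C_R\|h\|_1$, and Kato's inequality gives (27).

In case (B), write $y_1y_2-y_1'y_2'=y_2e_1+y_1'e_2$. Kato's inequality for $e_2$ and for $e_1$ gives
$$\int_{Q_t}y_1'|e_2|\le\int_{Q_t}y_2|e_1|,\qquad \|e_1(t)\|_{L^1(\Omega)}\le k_1\int_{Q_t}y_1'|e_2|+\|h\|_1.$$
Since $y_2$ is bounded, Gronwall's inequality yields $\|y_1y_2-y_1'y_2'\|_{L^1(Q)}\le C\|h\|_1$. This gives (27) again.

By (26), $\|y'\|_{L^\infty(Q)}\le C_R(1+\ell^{1-2/r})$. Convexity of $J_0$ and (27) now imply

$$
J(c,y)-J(c',y')\ge\big(\alpha\ell-C_R(1+\ell^{1-2/r})\big)\|h\|_1.\tag{28}
$$

The bracket is positive for large $\ell$, and $c'\to c$ in $L^2(\Sigma)$ as $\ell\to\infty$. A local minimizer must therefore have $c=c'$ and $y=y'$ for some $\ell$. It is bounded, and hence stationary.

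By (28), a minimizing sequence can be chosen with uniformly bounded controls. By (26) and (L2), along a subsequence the controls converge weakly$^*$ and the states uniformly. The limit is admissible, and it is optimal by lower semicontinuity. $\square$

**Example 2.** Keep the boundary conditions of Example 1, with $b(x,t,0)\le c_a$. The following smooth quasi-positive kinetics satisfy (4), so Sections 2 and 3 apply to them in every dimension.

- Any $f$ with $f_i\le0$ for $y\ge0$, without growth restriction.
- Any $f$ for which each component of $Af(y)$ is at most $C(1+|y|)$, where $A$ is an invertible matrix with nonnegative entries. Take $a=A^{\mathsf T}\mathbf 1$ and $q=1$. This includes the triangular systems of [15], the Brusselator and Gray–Scott models, and a single irreversible reaction that consumes some species, at a rate of arbitrary growth.
- Any mass-action network with a positive conservation law and reaction orders below $q_*$. Bimolecular networks are covered for all diffusion coefficients. Order three is covered when $d_+/d_-<17+12\sqrt2\approx33.97$. Orders up to nine are covered when $d_+/d_-\le4$.

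**Example 3.** Condition (4) cannot simply be omitted, even if every bounded control has a global bounded state. Let $n\ge2$, and let $k>2(n+2)/(n-1)$ be an integer, for instance $n=3$ and $k=6$. Consider

$$
\partial_tu=\Delta u,\quad \partial_tv=\Delta v+u^k,\quad \partial_nu=c\ge0,\quad \partial_nv=0,\quad u(0)=v(0)=0,
$$

with
$$J=\tfrac12\|v(T)-1\|^2_{L^2(\Omega)}+\tfrac12\|c\|_2^2.$$
Assumptions $(H)_1$ and $(H)_3$ hold. At $\bar c=0$ we have $p=0$ and $\mathcal L''[h]^2=\|h\|_2^2$. The system is solved by two successive linear equations, so its solution is unique and the proof of (22) applies. Hence there is quadratic growth in an $L^\infty$ ball. We show that $\bar c$ is not locally optimal in $L^2(\Sigma)$.

Fix $x_0\in\partial\Omega$, and let $c$ be the indicator function of $(\partial\Omega\cap B_\rho(x_0))\times(0,\rho^2)$. For $\rho^2<t<2\rho^2$, the mass of $u(t)$ is comparable to $\rho^{n+1}$. By (L1), at least half of it lies in $B_{C\rho}(x_0)$. Hölder's inequality gives
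$$\frac{\|u\|_{L^k(Q_{T/2})}}{\|c\|_2}\ge C^{-1}\rho^{(n+2)/k-(n-1)/2}\to\infty\qquad(\rho\to0).$$

Taking suitable multiples, we find for every small $\varepsilon>0$ a bounded control $c\ge0$, supported in $\{t<T/4\}$, such that
$$\|c\|_2\le\varepsilon,\qquad \int_{Q_{T/2}}u^k=\varepsilon.$$
By (L1), $u\le C\varepsilon$ for $t\ge T/2$, and hence $0\le v(T)\le C\varepsilon$. On the other hand, $\int_\Omega v(T)\ge\varepsilon$. Therefore
$$J-\bar J\le-\varepsilon+C\varepsilon^2<0.$$

If the reaction consumes $u$, so that $\partial_tu=\Delta u-u^k$, then (4) holds. Theorem 3.2 then gives quadratic growth at $\bar c=0$ in an $L^1$ ball of states.
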